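# All-subset model averaging beyond orthogonality: near-minimaxity of selection under eigenvalue conditions, and a computational gap without them

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model averaging (MA) over all subsets of $p$ regressors is well understood for orthogonal regressors. The risk of the best average can then be matched within a factor $(2+o(1))\log p$, and model selection (MS) procedures achieve this. With correlated regressors, the best average can be far better than the best single model, and it has been unclear how much of that gain an estimator can realize. We study this question in Gaussian linear regression with known variance, simplex weights, and means of polynomially bounded norm.

For every design with bounded condition number, we prove that the Lasso, penalized best subset selection, and a coordinatewise garrote are minimax, up to a polylogarithmic factor, on every sublevel set of the optimal MA risk above the parametric level. The minimax ratio to the optimal MA risk therefore equals, up to such a factor, the largest oracle gain of MA over MS. This ratio can be polynomial in $p$ even for nearly orthogonal designs. Best subset selection remains nearly minimax for $p>n$ under sparse eigenvalue conditions of nearly linear order, when the candidate sizes are limited to that order.

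Without eigenvalue conditions, the picture changes. For each $c<1/4$, we construct designs on which a data-driven average has ratio $O(\log p)$ while every selection rule has ratio at least $p^c$. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no polynomial-time estimator of any form has ratio at most $p^c$ on all of these designs.

## 1 Introduction

Model averaging replaces the choice of one regression model by a weighted combination of several fits. For least squares fits, the theory of Hansen (2007), Wan et al. (2010) and Zhang (2021) compares a data-driven combination with the best combination of a prescribed list of models. When there are $p$ regressors and their order of importance is unknown, the natural list contains all $2^p$ subsets.

Peng (2025) determined how closely the best all-subset combination can be approached when the regressors are orthogonal. The minimax risk ratio is $(2+o(1))\log p$. It is attained by a Mallows-type estimator called Adap, and also by soft and hard thresholding. That paper leaves open both the statistical and the computational theory for correlated regressors. Two questions stand out.

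*Can the advantage of averaging over selection be realized?* Under orthogonality, the optimal MA and MS risks differ by at most a factor of two, so selection has little to lose. Under correlation, the oracle MA risk of non-nested candidates can be of smaller order than the oracle MS risk (B. Cui and Yang, 2026). One might then expect a good averaging procedure to leave the Lasso far behind. To decide this, one needs a lower bound for the design at hand. A bound for one least favorable design is not enough.

*Is computation an obstacle?* Best subset selection is NP-hard (Natarajan, 1995). An estimator that competes with the MA oracle, however, need not output a subset or a weight vector. Hardness of a particular optimization problem therefore does not settle the matter.

### 1.1 Contributions

Throughout, the errors are Gaussian with known variance, the weights lie in the simplex, and the mean lies in a ball whose radius enters the bounds only through its logarithm.

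First, we prove a minimax lower bound for each design of full column rank (Theorem 1). If the condition number is bounded, three standard estimators match this bound up to a polylogarithmic factor, simultaneously at all levels of the oracle risk above the parametric level (Theorem 2). Two of them run in polynomial time. Thus, for every such design, the worst-case price of learning the weights essentially cancels the oracle gain over selection, however large the gain is (Corollary 1). We give extensions to designs with a few large eigenvalues and to $p>n$ (Theorems 2 and 3).

Second, we show that eigenvalue conditions do not preserve the logarithmic ratio. We give an explicit lower bound in terms of absolute partial regression coefficients (Theorem 4). For Gaussian designs and a ball of sufficiently large polynomial radius, the logarithmic ratio breaks down at $n\approx p^2$, up to logarithmic factors.

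Third, we construct ill-conditioned designs on which the minimax ratio is at most $(2+o(1))\log p$ but every selection rule loses a polynomial factor. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, every polynomial-time estimator also loses a polynomial factor on some of them (Theorem 5).

### 1.2 Other related work

*Oracle comparisons.* Peng and Yang (2022) and G. Cui and Yang (2026) characterize the constant-factor gains of MA for nested models. B. Cui and Yang (2026) treat non-nested models and give conditions for a gain in order. Their guarantee of attaining the all-subset oracle from data concerns orthogonal designs. The all-subset guarantees of Peng et al. (2025) need an approximate ordering of the coefficients. Those of Zhu et al. (2023) restrict the dimension relative to the oracle risk.

*Convex aggregation.* Tsybakov (2003) and Peng (2026) determine the worst-case additive cost of combining $M$ deterministic and affine estimators, respectively. For $M=2^p$, this cost can be of order $\sqrt{p/n}$ in normalized risk. That exceeds the risk $p/n$ of full least squares, so these results do not answer our questions.

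*Computational limits.* Zhang et al. (2014) prove a gap for sparse regression under the same complexity assumption as ours, for estimators that must return a sparse vector. Theorem 5 places no restriction on the output.

### 1.3 Organization

Section 2 formulates the problem. Section 3 treats designs that satisfy eigenvalue conditions, and Section 4 treats unrestricted designs. Section 5 concludes. All proofs are in the Appendix.

## 2 Problem setup

### 2.1 Setup and notation

We observe
$$
y=\mu+\epsilon,\qquad \epsilon\sim N(0,I_n),\qquad \mu\in\mathbb B:=\{X\beta:\|X\beta\|\le B\},
$$
where $X=(x_1,\dots,x_p)$ is a known $n\times p$ matrix, $p\ge2$ and $B\ge1$. The risk of an estimator is $R(\hat\mu,\mu)=\mathbb E\|\hat\mu-\mu\|^2$. For errors of variance $\sigma^2$, this is the normalized risk measured in units of $\sigma^2/n$. The usual class $\|\mu\|^2/n\le L$ corresponds to $B^2=nL/\sigma^2$. We write
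$$
\ell=\log(epB),\qquad t=\sqrt{2\log p}.
$$
The letter $C$ denotes positive universal constants that may change from line to line.

Rescaling a column changes no least squares fit. Except in Section 4 and Appendix B, we therefore take $\|x_j\|=1$. Let $G=X^\top X$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_p=:\lambda$, so that $\lambda\le1\le\lambda_1$. If $\lambda>0$, put $\Omega=G^{-1}$.

For $S\subseteq[p]$, let $G_S=X_S^\top X_S$, let $P_S$ be the projection onto the span of $X_S$, and let $Q_S=I-P_S$.

Unless stated otherwise, the candidate set $\mathcal M$ consists of all subsets of $[p]$, including the empty set. For a probability vector $w$ on $\mathcal M$, put $P(w)=\sum_Sw_SP_S$. The average $P(w)y$ has risk
$$
R(w,\mu)=\|\mu-P(w)\mu\|^2+\operatorname{tr}P(w)^2 .
$$
The optimal MA and MS risks are
$$
R^*(\mu)=\min_wR(w,\mu),\qquad R^\circ(\mu)=\min_{S\subseteq[p]}\{\|Q_S\mu\|^2+|S|\}.
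$$
For orthogonal designs, $R^*(X\beta)=\sum_j\beta_j^2/(1+\beta_j^2)$, which is the benchmark of Peng (2025).

### 2.2 Minimax criteria

Define the risk ratio, the minimax ratio, and the largest oracle gain by
$$
\rho(\hat\mu)=\sup_{\mu\in\mathbb B}\frac{R(\hat\mu,\mu)}{1+R^*(\mu)},\qquad
\rho^*=\inf_{\hat\mu}\rho(\hat\mu),\qquad
\Gamma=\sup_{\mu\in\mathbb B}\frac{1+R^\circ(\mu)}{1+R^*(\mu)}.
$$
A single ratio can hide poor performance at small oracle risks. We therefore also consider, for $r\ge1$,
$$
\Theta_r=\{\mu\in\mathbb B:R^*(\mu)\le r\},\qquad
\mathcal R(r)=\inf_{\hat\mu}\sup_{\mu\in\Theta_r}R(\hat\mu,\mu).
$$
Clearly $\mathcal R(r)\le(1+r)\rho^*$. All these quantities refer to the given design, and the infima range over all estimators.

**Q1.** For a given correlated design, how large are $\mathcal R(r)$ and $\rho^*$, and which estimators attain them?

**Q2.** How far from orthogonality does the ratio remain logarithmic?

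**Q3.** When the ratio is logarithmic, can it always be attained by selection, or in polynomial time?

## 3 Designs satisfying eigenvalue conditions

### 3.1 Fundamental limit

Given $\mu$ and $w$, let $\beta^S\in\mathbb R^p$ be the vector supported on $S$ with $X\beta^S=P_S\mu$. Define
$$
\pi_j=\sum_{S\ni j}w_S,\qquad W=\{j:\pi_j\le1/2\},\qquad a_j=\sum_Sw_S|\beta_j^S| .
\tag{3.1}
$$
Thus $W$ contains the regressors that receive at most half of the weight, and $a_j$ is the average absolute coefficient of regressor $j$.

**Theorem 1.** *Suppose that $\lambda>0$, and put $h=\ell/\lambda$. Let $\mu=X\beta\in\mathbb B$, and let $w$ satisfy $R(w,\mu)\le r$, where $r\ge1$. Then*
$$
\mathcal R(r)\ge\frac{\lambda^3}{C\ell^4}\sum_{j\in W}\min(a_j^2,h^2),
\tag{3.2}
$$
*and*
$$
\mathcal R(r)\ge\frac{\lambda^3}{C\ell^4}\sum_{j=1}^p\min(\beta_j^2,h^2).
\tag{3.3}
$$

By (3.3), a single mean in $\Theta_r$ with many non-negligible coefficients makes the whole class $\Theta_r$ hard to estimate. No description of $\Theta_r$ or of the optimal weights is needed.

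The proof adds small ridge penalties to the regressors in $W$. A ridge fit is an average of least squares fits of submodels, so the result is again an MA estimator. We move the mean along with the penalties so that it stays in $\Theta_r$. This gives a family of analytic curves whose initial velocities vary in many directions. An extrapolation argument shows that accurate estimation on $\Theta_r$ would determine these velocities from too little information.

### 3.2 Attainability

We consider three estimators. None of them uses $r$ or $B$.

**Adap.** Let $\tilde\beta=\Omega X^\top y$, and set
$$
\hat\beta_j=\bigl(1-t^2\Omega_{jj}/\tilde\beta_j^2\bigr)_+\tilde\beta_j .
$$
For $0\le q<p$, let $\Pi_q$ be the projection onto the first $q$ left singular vectors of $X$. Define
$$
\hat\mu^{(q)}=\Pi_qy+(I-\Pi_q)X\hat\beta .
$$
For $q=0$ and orthogonal $X$, this is the Adap estimator of Peng (2025), which is the garrote of Breiman (1995).

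**Lasso** (Tibshirani, 1996). Let $\hat\mu^{\rm L}=X\hat b$, where $\hat b$ minimizes $\|y-Xb\|^2+2t\|b\|_1$.

**Best subset selection.** Let $\hat\mu^{\rm S}=P_{\hat S}y$, where $\hat S$ minimizes $\|Q_Sy\|^2+12|S|\log(ep)$. This is the criterion of Foster and George (1994) with a larger constant. By Theorem 2 of Birgé and Massart (2001), for every design and every mean,
$$
R(\hat\mu^{\rm S},\mu)\le C\Bigl\{1+\min_S\bigl(\|Q_S\mu\|^2+|S|\log(ep)\bigr)\Bigr\}.
\tag{3.4}
$$

**Theorem 2.** *Suppose that $\lambda>0$. For every $r\ge1$ and $0\le q<p$,*
$$
\sup_{\mu\in\Theta_r}R(\hat\mu^{(q)},\mu)\le q+C\,\frac{\lambda_{q+1}}{\lambda^3}\,\ell^4\,\mathcal R(r).
\tag{3.5}
$$
*The estimators $\hat\mu^{\rm L}$ and $\hat\mu^{\rm S}$ satisfy the same bound with $q=0$.*

**Corollary 1.** *Suppose that $\lambda>0$, and put $\Lambda=C\lambda_1\lambda^{-3}\ell^4$. Each of $\hat\mu^{(0)}$, $\hat\mu^{\rm L}$ and $\hat\mu^{\rm S}$ satisfies $\rho(\hat\mu)\le\Lambda\rho^*$. Moreover,*
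$$
\Lambda^{-1}\sup_{\Theta_r}(1+R^\circ)\le\mathcal R(r)\le C\log(ep)\sup_{\Theta_r}(1+R^\circ)\qquad(r\ge1),
$$
*and*
$$
\Lambda^{-1}\Gamma\le\rho^*\le C\,\Gamma\log(ep).
$$

Suppose that the condition number is bounded and $B$ is polynomial in $n$. Then $\Lambda=O(\log^4n)$, and Corollary 1 answers Q1 up to this factor. In particular, the optimal MA risk is attainable within a polylogarithmic factor if and only if it is already within a polylogarithmic factor of the optimal MS risk. The ensemble effect of selection that Peng (2025) found under orthogonality thus persists when the two oracles are far apart.

The term $q$ in (3.5) accommodates factor structure. If $\lambda$ is bounded below and all but a bounded number of eigenvalues are bounded above, then $\hat\mu^{(q)}$ is nearly minimax for a bounded $q$, however strong the factors are.

**Remark 1.** The proofs use only that $\mathcal M$ is closed under taking subsets. Theorems 1 and 2 therefore also hold, for instance, when $\mathcal M$ consists of all models up to a given size.

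### 3.3 Extension to high-dimensional designs

**Theorem 3.** *Let $2\le2k\le p$, and suppose that the eigenvalues of $G_S$ lie in $[1/2,2]$ whenever $|S|\le2k$. Let $\mathcal M=\{S:|S|\le k\}$. Then, for every $r\ge1$,*
$$
\sup_{\mu\in\Theta_r}R(\hat\mu^{\rm S},\mu)\le C\,\frac nk\,\ell^5\,\mathcal R(r).
$$

Here $p$ may greatly exceed $n$, and $\mu$ need not be sparse. The estimator $\hat\mu^{\rm S}$ still searches over all subsets. For $p\ge n$, normalized Gaussian designs satisfy the assumption with high probability when $k$ is a small multiple of $n/\log p$ (Candès and Tao, 2005). The factor is then $O(\ell^6)$.

### 3.4 Implications for the logarithmic ratio

We return to the full all-subset class and address Q2. Write $|G-I|$ for the matrix of absolute values of the entries of $G-I$.

**Theorem 4.** *(i) If $\||G-I|\|_{\rm op}\le1/3$, then $\Gamma\le32$ and $\rho^*\le C\log p$.*

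*(ii) Suppose that $\lambda>0$, $1\le|T|\le p/4$ and $B\ge|T|\sqrt{2p}$. Then*
$$
\rho^*\ge\frac{\lambda^3}{C\ell^4}\cdot\frac1{|T|}\sum_{j\notin T}\min\Bigl\{1,\Bigl(\sum_{i\in T}\frac{|\Omega_{ij}|}{\Omega_{ii}}\Bigr)^2\Bigr\}.
$$

Both parts involve absolute values, which eigenvalues do not control. For an example, let $H$ be an $m\times m$ Hadamard matrix, let $p=2m$, and let
$$
G=\begin{pmatrix}I&\vartheta H\\ \vartheta H^\top&I\end{pmatrix},\qquad \frac4m\le\vartheta\le\frac1{2\sqrt m}.
$$
The eigenvalues are $1\pm\vartheta\sqrt m$, and $|\Omega_{ij}|/\Omega_{ii}=\vartheta$ whenever $i$ and $j$ lie in different halves. Take $T$ of size $\lceil1/\vartheta\rceil$ in the first half. For $B\ge p^{3/2}$, part (ii) gives $\rho^*\ge p\vartheta/(C\ell^4)$.

With $\vartheta=p^{-2/3}$ and $B=p^{3/2}$, the condition number tends to one while $\rho^*\ge p^{1/3-o(1)}$. In the other direction, part (i) applies whenever all correlations are at most $1/(3p)$ in absolute value.

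**Corollary 2.** *Let the columns of $X$ be independent normalized standard Gaussian vectors. Suppose that $p\le n/4$, $B\ge p^{3/2}$ and $\log B=O(\log n)$. With probability tending to one as $n\to\infty$,*
$$
\rho^*\le C\log p\quad\text{if }p=o(\sqrt n),\qquad\qquad
\rho^*\gtrsim\frac{p}{\sqrt n\,\log^5n}\quad\text{if }p\ge8\sqrt n .
$$

## 4 Unrestricted designs

A *selection rule* is any estimator of the form $P_{\hat S}y$. A *polynomial-time estimator* is a randomized algorithm that receives a rational matrix $X$ and may read successive bits of the coordinates of $y$. It returns an arbitrary rational vector in time polynomial in the bit length of $X$.

**Theorem 5.** *Fix $0<c<1/4$. There are finite families $\mathcal X_m$ of invertible rational $p\times p$ designs, with $p=p_m\to\infty$ and bit length polynomial in $p$, for which the following statements hold with $B=p$ as $m\to\infty$.*

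*(i) Uniformly over $\mathcal X_m$, $\rho^*\le(2+o(1))\log p$. Some data-driven average $P(\hat w)y$ has ratio at most $C\log p$.*

*(ii) For all large $m$, every selection rule has ratio at least $p^c$ on every design in $\mathcal X_m$.*

*(iii) If a polynomial-time estimator has ratio at most $p^c$ on every design in $\mathcal X_m$ for all large $m$, then $\mathrm{NP}\subseteq\mathrm{P/poly}$.*

Appending zero rows gives the same result for every $n\ge p$ that is polynomial in $p$. With $n=p^2$, the ball $\mathbb B$ is the usual class $\|\mu\|^2/n\le1$.

Theorem 5 answers Q3 in the negative, conditionally for the computational part. Parts (i) and (ii) show that averaging can have a polynomial advantage over selection that an estimator actually realizes. Some dependence on the design in Theorem 2 is therefore necessary.

Part (iii) uses a feature specific to averaging. A very large model with a very small weight can remove much of the bias while adding almost no variance. The oracle risk can then be bounded even though the useful model encodes the solution of a large combinatorial problem.

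## 5 Conclusion and discussion

For well-conditioned designs and polynomially bounded means, the Lasso and coordinatewise shrinkage solve the all-subset MA problem in the minimax sense, up to a polylogarithmic factor. The resulting ratio is governed by the oracle gain and can be much larger than $\log p$. For ill-conditioned designs, averaging can be far better than selection, and realizing this advantage can be computationally intractable.

These are worst-case comparisons on the classes $\Theta_r$. They do not exclude large improvements at particular means, or the constant-factor improvements often observed in practice. We do not know whether the factor $\ell^4$, the power of $\lambda$, or the exponent $1/4$ is sharp. Unknown variances and non-Gaussian errors are not covered.

# Appendix

## A Proofs of the results in Section 3

### A.1 Preliminaries

For a random vector $V$, write $\|V\|_{L_2}=(\mathbb E\|V\|^2)^{1/2}$. All candidate models in this appendix have linearly independent columns. Hence $\operatorname{tr}(P_SP_{S'})\ge|S\cap S'|$, and
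$$
|W^c|\le4\sum_j\pi_j^2\le4\operatorname{tr}P(w)^2 .
\tag{A.1}
$$

The empty model gives $R^*(\mu)\le\|\mu\|^2$. Consequently $\Theta_r=\Theta_{\min(r,B^2)}$, and
$$
\mathcal R(r)\ge\tfrac17\min\{r,B^2,\operatorname{rank}X\}\ge\tfrac17 .
\tag{A.2}
$$
To verify (A.2), let $u^2\le1$ be the displayed minimum divided by $\operatorname{rank}X$. Give the mean independent, symmetric coordinates $\pm u$ in an orthonormal basis of the column space. This prior is supported on $\Theta_r$. Each sign is misjudged with probability at least $\Phi(-1)>1/7$, where $\Phi$ is the standard normal distribution function, and each such error costs at least $u^2$.

Next let $Z=\theta+N$, where $N\sim N(0,1)$, and put $\psi(Z)=(1-t^2/Z^2)_+Z$. We have $|\psi(Z)|\le2(|Z|-t)_+$ and $|\psi(Z)-Z|\le t$. Also $\mathbb E(|N|-t)_+^2\le e^{-t^2/2}=1/p$. Therefore
$$
\mathbb E(\psi(Z)-\theta)^2\le\min\{18\theta^2+8/p,\ (1+t)^2\}.
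\tag{A.3}
$$

Suppose that a random vector $V$ satisfies $\mathbb Ee^{\langle u,V\rangle}\le e^{\|u\|^2/2}$ for all $u$. By the Donsker–Varadhan formula, any law with mean $u$ has Kullback–Leibler divergence at least $\|u\|^2/2$ from the law of $V$. Applying this to the conditional law given an observation $Y$ yields the standard bound (compare Russo and Zou, 2016)
$$
\|\mathbb E[V\mid Y]\|_{L_2}^2\le2I(V;Y),
\tag{A.4}
$$
where $I(\cdot\,;\cdot)$ denotes mutual information.

The following identity goes back to Leamer and Chamberlain (1976).

**Lemma A.1.** *If $D$ is diagonal with nonnegative entries, then $X_S(G_S+D)^{-1}X_S^\top$ is a convex combination of the projections $P_{S'}$ with $S'\subseteq S$.*

*Proof.* For any square matrix $M$ indexed by $S$,
$$
\det(M+D)=\sum_{S'\subseteq S}\det(M_{S'})\prod_{j\in S\setminus S'}D_{jj},
$$
where $M_{S'}$ is the principal submatrix. Taking $M=G_S$ shows that the numbers
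$$
\frac{\det(G_{S'})\prod_{j\in S\setminus S'}D_{jj}}{\det(G_S+D)}
$$
form a probability vector. Now take $M=G_S+X_S^\top vv^\top X_S$ and apply the matrix determinant lemma on both sides. This shows that $v^\top X_S(G_S+D)^{-1}X_S^\top v$ is the average of $v^\top P_{S'}v$ under that probability vector, for every $v$. ∎

### A.2 A perturbation lemma

Let $\mathcal M$ be closed under taking subsets. Suppose that, for some $0<\phi\le1$, we have $G_{S\cup S'}\succeq\phi I$ for all $S,S'\in\mathcal M$. Let $\mu\in\mathbb B$ and $R(w,\mu)\le r$, where $r\ge1$. With the notation (3.1), define
$$
g_j=\sum_{S\ni j}w_S|\beta_j^S|\,Q_{S\setminus j}\,x_j\qquad(j\in W).
$$
Note that $\|g_j\|\le a_j$.

**Lemma A.2.** *There is a Markov kernel that generates an observation $Y$ from $\xi\in[-1,1]^W$ with the following property. For every distribution of $\xi$, the vector $U=\sum_{j\in W}\xi_jg_j$ satisfies*
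$$
I(\xi;Y)\le C\ell^2\mathcal R(r),\qquad
\mathcal E^2:=\|U-\mathbb E[U\mid Y]\|_{L_2}^2\le C\phi^{-2}\ell^4\mathcal R(r).
$$

We will use the lemma through the following inequality, valid for any random vector $V$:
$$
\mathbb E\langle V,U\rangle\le\|V\|_{L_2}\,\mathcal E+\|\mathbb E[V\mid Y]\|_{L_2}\|U\|_{L_2}.
\tag{A.5}
$$
It follows by writing $U=(U-\mathbb E[U\mid Y])+\mathbb E[U\mid Y]$ and applying the Cauchy–Schwarz inequality.

#### A.2.1 A bound for the coefficients in $W$

For $v\in\mathbb R^n$, let $\beta^S(v)$ be the vector $G_S^{-1}X_S^\top v$ extended by zeros. Draw $S$ and $S'$ independently from $w$.

If $j\in W$, then $\beta^S_j(v)$ vanishes with probability at least $1/2$. Its second moment is therefore at most twice its variance. Hence
$$
\begin{aligned}
\mathbb E\|\beta^S(v)_W\|^2
&\le\mathbb E\|\beta^S(v)-\beta^{S'}(v)\|^2
\le\phi^{-1}\mathbb E\|P_Sv-P_{S'}v\|^2\\
&\le2\phi^{-1}\mathbb E\|P_Sv-v\|^2
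=2\phi^{-1}v^\top(I-P(w))v .
\end{aligned}
\tag{A.6}
$$
This extends to complex $v$, with the conjugate transpose, by separating real and imaginary parts.

Put $b=\|\mu-P(w)\mu\|\le B$. If $b=0$, then (A.6) shows that every $g_j$ vanishes, and a constant $Y$ proves the lemma. Assume from now on that $b>0$, and set
$$
\eta=b/B,\qquad A=I-P(w)+\eta I .
$$
Then $\eta I\preceq A\preceq2I$ and $\|A\mu\|\le2b$.

#### A.2.2 A curve of means in $\Theta_r$

Fix $\xi$. Let $D_S$ be the diagonal matrix indexed by $S$ with entries
$$
(D_S)_{jj}=\frac{1+\xi_j\operatorname{sgn}(\beta_j^S)}{2(G_S^{-1})_{jj}}\quad(j\in S\cap W),\qquad (D_S)_{jj}=0\quad(j\in S\setminus W).
$$
Since $(G_S^{-1})_{jj}\ge1$, we have $0\preceq D_S\preceq I$. Put $\tau=\phi/16$, and define
$$
P_z=\sum_Sw_SX_S(G_S+z\tau D_S)^{-1}X_S^\top,\qquad
F(z)=(I-P_z+\eta I)^{-1}A\mu .
$$
Thus $P_0=P(w)$ and $F(0)=\mu$.

Let $0\le z\le1$. By Lemma A.1, $P_z=P(w')$ for some probability vector $w'$ on $\mathcal M$. Since $0\preceq P_z\preceq P_0$, we have $\operatorname{tr}P_z^2\le\operatorname{tr}P_0^2$. The vector $F(z)$ lies in the column space of $X$, and
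$$
\|F(z)\|\le\|A\mu\|/\eta\le2B,\qquad\|(I-P_z)F(z)\|\le\|A\mu\|\le2b .
$$
It follows that $R(w',F(z)/2)\le R(w,\mu)$. Therefore
$$
F(z)/2\in\Theta_r\qquad(0\le z\le1).
\tag{A.7}
$$

The $j$-th column of $X_SG_S^{-1}$ equals $(G_S^{-1})_{jj}Q_{S\setminus j}x_j$. Differentiating $F$ at zero thus gives
$$
-AF'(0)=\tau\sum_Sw_SX_SG_S^{-1}D_SG_S^{-1}X_S^\top\mu=\frac\tau2\,(g_0+U),
\tag{A.8}
$$
where $g_0=\sum_Sw_S\sum_{j\in S\cap W}\beta_j^SQ_{S\setminus j}x_j$ does not depend on $\xi$.

#### A.2.3 Analytic continuation and extrapolation

Let $z$ be complex with $|z|\le2$. The Woodbury identity gives
$$
G_S^{-1}-(G_S+z\tau D_S)^{-1}=G_S^{-1}H_SG_S^{-1},
$$
where
$$
H_S=z\tau D_S^{1/2}\bigl(I+z\tau D_S^{1/2}G_S^{-1}D_S^{1/2}\bigr)^{-1}D_S^{1/2}.
$$
The matrix $H_S$ is supported on $W\times W$ and has norm at most $\phi/4$. By the Cauchy–Schwarz inequality and (A.6), for all complex $u$ and $v$,
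$$
|u^*(P_0-P_z)v|\le\frac\phi4\sum_Sw_S\|\beta^S(u)_W\|\,\|\beta^S(v)_W\|\le\frac12\|A^{1/2}u\|\,\|A^{1/2}v\|.
$$
Hence $A+P_0-P_z$ is invertible, and its inverse has norm at most $2/\eta$. So $F$ is holomorphic near the disc $|z|\le2$, and $\|F(z)\|\le4B$ on that disc.

Let $d=\lceil\log_2(4B)\rceil\le C\ell$. By Cauchy's estimates, the Taylor polynomial of $F$ of degree $d$ is within $4B2^{-d}\le1$ of $F$ on $[0,1]$.

We now use the interpolation formula behind Markov's polynomial inequality. Let $z_i=(1-\cos(i\pi/d))/2$ for $0\le i\le d$. Let $c_i$ be the derivative at zero of the $i$-th Lagrange polynomial for these nodes. Then $f'(0)=\sum_ic_if(z_i)$ for every polynomial $f$ of degree at most $d$.

The sign of $c_i$ is $(-1)^{i+1}$. The Chebyshev polynomial $T_d(1-2z)$ takes the value $(-1)^i$ at $z_i$ and has derivative $-2d^2$ at zero. Hence $\sum_i|c_i|=2d^2$. Applying the formula to the Taylor polynomial gives
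$$
\Bigl\|F'(0)-\sum_{i=0}^dc_iF(z_i)\Bigr\|\le2d^2 .
\tag{A.9}
$$

#### A.2.4 Completing the proof

Let $M_i=F(z_i)/2$ and $Y_i=M_i+\epsilon_i$, where the $\epsilon_i$ are independent standard Gaussian vectors. Put $Y=(Y_0,\dots,Y_d)$.

By (A.7), $M_i$ takes values in $\Theta_r$. A Bayes risk is at most the minimax risk, so
$$
\|M_i-\mathbb E[M_i\mid Y_i]\|_{L_2}^2\le\mathcal R(r).
$$
By (A.8) and (A.9), the statistic
$$
-\frac4\tau A\sum_ic_i\,\mathbb E[M_i\mid Y_i]-g_0
$$
estimates $U$ with $L_2$ error at most $(8d^2/\tau)\bigl(1+2\sqrt{\mathcal R(r)}\bigr)$. Together with (A.2), this proves the bound on $\mathcal E$.

For $0<s\le1$, let $\mathrm{mmse}(s)$ be the Bayes risk for estimating $M_i$ from $\sqrt sM_i+\epsilon_i$. Since $\sqrt s\,\Theta_r\subseteq\Theta_r$, we have $\mathrm{mmse}(s)\le\min\{B^2,\mathcal R(r)/s\}$. The identity of Guo et al. (2005) gives
$$
I(\xi;Y_i)=I(M_i;Y_i)=\frac12\int_0^1\mathrm{mmse}(s)\,ds\le\frac12+\mathcal R(r)\log B,
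$$
where we split the integral at $B^{-2}$. The $Y_i$ are conditionally independent given $\xi$. Hence $I(\xi;Y)\le\sum_iI(\xi;Y_i)\le C\ell^2\mathcal R(r)$. ∎

### A.3 Proof of Theorem 1

Apply Lemma A.2 with $\phi=\lambda$. Put $\bar a_j=\min(a_j,h)$ and $s=\sum_{j\in W}\bar a_j^2$.

Let $x_j^\dagger$ be the $j$-th column of $X\Omega$. It is orthogonal to every $x_i$ with $i\ne j$, and $\langle x_j^\dagger,x_j\rangle=1$. Hence $\langle x_j^\dagger,g_j\rangle=a_j$. Also $\|X\Omega\|_{\rm op}^2=1/\lambda$.

Take independent uniform signs $\varsigma_j$, and set
$$
\xi_j=\varsigma_j\bar a_j/a_j,\qquad V=\sum_{j\in W}\varsigma_j\bar a_jx_j^\dagger,
$$
with the convention $0/0=0$. Then
$$
\mathbb E\langle V,U\rangle=s,\qquad\|V\|_{L_2}^2\le s/\lambda,\qquad\|U\|_{L_2}^2\le s .
$$
Applying (A.4) to $\varsigma$ gives $\|\mathbb E[V\mid Y]\|_{L_2}^2\le2h^2I(\xi;Y)/\lambda$. Thus (A.5) yields
$$
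s\le\lambda^{-1}\Bigl(\mathcal E+h\sqrt{2I(\xi;Y)}\Bigr)^2\le C\lambda^{-3}\ell^4\mathcal R(r),
$$
which is (3.2).

For (3.3), we may take $w$ optimal and assume $r\le B^2$. If $r>p$, the claim follows from (A.2), because the sum is at most $ph^2$. Otherwise $r\le7\mathcal R(r)$. Put $\gamma=\sum_Sw_S\beta^S$. Then $|\gamma_j|\le a_j$ and $\|\beta-\gamma\|^2\le r/\lambda$. By (A.1),
$$
\sum_j\min(\beta_j^2,h^2)\le4rh^2+2r/\lambda+2s\le C\lambda^{-3}\ell^4\mathcal R(r).\qquad∎
$$

### A.4 Proofs of Theorem 2 and Corollary 1

Let $\mu=X\beta\in\Theta_r$, and put $\Sigma=\sum_j\min(\beta_j^2,h^2)$. By (3.3) and (A.2),
$$
\Sigma+1/\lambda\le C\lambda^{-3}\ell^4\mathcal R(r).
\tag{A.10}
$$

We have $\tilde\beta_j\sim N(\beta_j,\Omega_{jj})$ with $\Omega_{jj}\le1/\lambda$. So (A.3) gives $\mathbb E\|\hat\beta-\beta\|^2\le C(\Sigma+1/\lambda)$. Since
$$
\hat\mu^{(q)}-\mu=\Pi_q\epsilon+(I-\Pi_q)X(\hat\beta-\beta),
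$$
the risk of $\hat\mu^{(q)}$ is at most $q+\lambda_{q+1}\mathbb E\|\hat\beta-\beta\|^2$. This proves (3.5).

Let $T=\{j:|\beta_j|>h\}$, and let $\beta'$ be the restriction of $\beta$ to $T$. Then
$$
\|X\beta'-\mu\|^2+h^2|T|\le\lambda_1\Sigma .
\tag{A.11}
$$
The bound for $\hat\mu^{\rm S}$ follows from (3.4), (A.10) and (A.11).

For the Lasso, put $v=\hat b-\beta'$. The optimality condition shows that the objective at $\beta'$ exceeds its minimum by at least $\|Xv\|^2$. Hence
$$
\|\hat\mu^{\rm L}-\mu\|^2\le\|X\beta'-\mu\|^2+2\epsilon^\top Xv+2t\bigl(\|v_T\|_1-\|v_{T^c}\|_1\bigr)-\lambda\|v\|^2 .
$$
Maximizing over each coordinate of $v$ bounds the last three terms by
$$
\lambda^{-1}\Bigl\{\sum_{j\in T}(|x_j^\top\epsilon|+t)^2+\sum_{j\notin T}(|x_j^\top\epsilon|-t)_+^2\Bigr\}.
$$
Its expectation is at most $\lambda^{-1}\{|T|(1+t)^2+1\}$. Now (A.10) and (A.11) complete the proof of Theorem 2.

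For the corollary, (A.11) gives $R^\circ(\mu)\le\lambda_1\Sigma$. Together with (A.10) and (3.4), this proves the bounds on $\mathcal R(r)$. For a given $\mu$, choose $r=\max\{1,R^*(\mu)\}$. Then $\mathcal R(r)\le2\rho^*(1+R^*(\mu))$, which gives $\rho(\hat\mu)\le\Lambda\rho^*$ and $\Gamma\le\Lambda\rho^*$. The upper bound on $\rho^*$ follows from (3.4). ∎

### A.5 Proof of Theorem 3

Assume $r\le B^2$, and put $s=\ell^4\mathcal R(r)$. By (3.4), it suffices to prove that $R^\circ(\mu)\le Cns/k$ for $\mu\in\Theta_r$.

Let $c_0$ be a small universal constant. If $s\ge c_0k$, the claim follows from $R^\circ(\mu)\le n$. Assume therefore that $s<c_0k$. Since $\operatorname{rank}X\ge2k$, (A.2) then gives $r\le7s$.

Take optimal weights and apply Lemma A.2 with $\phi=1/2$. Both $\mathcal E^2$ and $I(\xi;Y)$ are at most $Cs$. Moreover,
$$
\langle x_j,g_j\rangle=\sum_{S\ni j}\frac{w_S|\beta_j^S|}{(G_S^{-1})_{jj}}\ge\frac{a_j}2 .
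$$
Put $\bar a_j=\min(a_j,1)$ for $j\in W$. Sort $W$ by decreasing $a_j$, and cut it into consecutive blocks $W_1,W_2,\dots$ of size $k$, the last of which may be smaller. Comparing each block with the preceding one gives
$$
N:=\sum_i\|\bar a_{W_i}\|\le\|\bar a_{W_1}\|+\|\bar a\|_1/\sqrt k .
\tag{A.12}
$$
We bound the two terms on the right by two choices of $\xi$.

**The first term.** Take $\xi_j=\varsigma_j\bar a_j/a_j$ on $W_1$, with independent uniform signs, and $\xi_j=0$ elsewhere. Let $V=\sum_{j\in W_1}\varsigma_j\bar a_jx_j$. Then (A.4) and (A.5) give
$$
\tfrac12\|\bar a_{W_1}\|^2\le\Bigl(\mathcal E+2\sqrt{I(\xi;Y)}\Bigr)\|\bar a_{W_1}\| .
$$
Thus $\|\bar a_{W_1}\|^2\le Cs<k$ when $c_0$ is small. In particular, at most $Cs$ indices $j\in W$ have $a_j>1$.

**The second term.** Let $V\sim N(0,I_n)$, and put $\varsigma_j=\operatorname{sgn}\langle x_j,V\rangle$ and $\xi_j=\varsigma_j\bar a_j/a_j$ for all $j\in W$. Since $\mathbb E[\varsigma_jV]=\sqrt{2/\pi}\,x_j$,
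$$
\mathbb E\langle V,U\rangle\ge\|\bar a\|_1/\sqrt{2\pi}.
$$
The covariance matrix of $\varsigma_{W_i}$ is $(2/\pi)\arcsin G_{W_i}$, with the function applied entrywise. This is a convex combination of entrywise positive integer powers of $G_{W_i}$. By the Schur product theorem, each of these powers has norm at most $\|G_{W_i}\|_{\rm op}\le2$. The triangle inequality over blocks now gives $\|U\|_{L_2}\le\sqrt2N$. By (A.4) and (A.5),
$$
\|\bar a\|_1\le C\sqrt{ns}+C\sqrt s\,N .
$$

Insert both bounds in (A.12). If $c_0$ is small enough, the term containing $N$ can be absorbed, and we obtain $N\le C\sqrt{ns/k}$.

Finally, let $T=W^c\cup\{j:a_j>1\}$ and $\gamma=\sum_Sw_S\beta^S$. Then $|T|\le Cs$ by (A.1). Outside $T$ we have $|\gamma_j|\le\bar a_j$, so
$$
\|Q_T\mu\|\le\|\mu-X\gamma\|+\|X_{T^c}\gamma_{T^c}\|\le\sqrt r+\sqrt2N .
$$
Hence $R^\circ(\mu)\le Cns/k$. ∎

### A.6 Proofs of Theorem 4 and Corollary 2

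**Part (i).** The eigenvalues of $G$ lie in $[2/3,4/3]$. Put $E=\sum_{l\ge1}|G-I|^l$, so that $\|E\|_{\rm op}\le1/2$. For $i\in S$,
$$
\beta_i^S=\beta_i+\sum_{j\notin S}(G_S^{-1}X_S^\top x_j)_i\,\beta_j .
$$
The Neumann series shows that $|(G_S^{-1}X_S^\top x_j)_i|\le E_{ij}$.

Averaging over $S$, with $\gamma=\sum_Sw_S\beta^S$, gives $\beta-\gamma=u-v$. Here $u_j=(1-\pi_j)\beta_j$, and $|v|\le E|u|$ coordinatewise. Therefore
$$
\|\beta_W\|^2\le4\|u\|^2\le16\|\beta-\gamma\|^2\le24\|\mu-P(w)\mu\|^2 .
$$
Selecting the model $W^c$ and using (A.1) gives $R^\circ(\mu)\le32R(w,\mu)$. Now apply (3.4).

**Part (ii).** Let $k=|T|$ and $\eta=(kp)^{-1/2}$, so that $k\eta\le1/2$. Give weight $\eta$ to each model $[p]\setminus\{i\}$ with $i\in T$, and give the remaining weight to $T$. The triangle inequality for the Frobenius norm gives
$$
\operatorname{tr}P(w)^2\le(\sqrt k+k\eta\sqrt p)^2=4k .
$$
For signs $\varsigma_i$, let $\mu=\eta^{-1}\sum_{i\in T}\varsigma_ix_i$. Then $Q_{[p]\setminus i}\,\mu=\eta^{-1}\varsigma_ix_i^\dagger/\Omega_{ii}$, and so
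$$
\mu-P(w)\mu=\sum_{i\in T}\varsigma_ix_i^\dagger/\Omega_{ii}.
$$
Each summand has norm at most one. Averaging over uniform signs shows that some choice satisfies $\eta^2\|\mu\|^2+\|\mu-P(w)\mu\|^2\le2k$. For that choice, $\mu\in\mathbb B$ and $R(w,\mu)\le6k$.

Every $j\notin T$ lies in $W$ and has $a_j=\sum_{i\in T}|\Omega_{ij}|/\Omega_{ii}$. The claim follows from (3.2) and $\rho^*\ge\mathcal R(6k)/(7k)$. ∎

**Corollary 2.** We have $\mathbb E\|G-I\|_F^2=p(p-1)/n$, so the first claim follows from part (i).

For the second claim, write $x_i=\tilde x_i/\|\tilde x_i\|$ with $\tilde x_i\sim N(0,I_n)$. With probability tending to one, all $\|\tilde x_i\|\le2\sqrt n$ and the least singular value of $(\tilde x_1,\dots,\tilde x_p)$ is at least $\sqrt n/4$ (Davidson and Szarek, 2001). On this event $\lambda\ge1/64$.

Fix $T$ of size $\lceil\sqrt n\rceil$, and put $\delta=(\log n)^{-1/2}$. The coefficient of $x_j$ in the regression of $\tilde x_i$ on the other columns is $-\|\tilde x_i\|\Omega_{ij}/\Omega_{ii}$. Given those columns, it is centered Gaussian with variance at least one. Its absolute value is therefore below $\delta$ with probability at most $\delta$.

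By Markov's inequality, with probability at least $1-4\delta$ this happens for at most a quarter of the pairs in $T\times T^c$. On the intersection of the two events, at least half of the indices $j\notin T$ satisfy $\sum_{i\in T}|\Omega_{ij}|/\Omega_{ii}\ge\delta/4$. Part (ii) completes the proof. ∎

## B Proof of Theorem 5

The notation introduced below is local to this appendix, and $m$ is assumed large.

### B.1 Construction of the designs

**Subset-sum instances.** Let $\mathcal U_m$ be the set of subset-sum instances that have $m$ numbers and a target, all integers in $[1,2^m]$, and exactly one solution. Fix an integer $K>3/(1-4c)$, and put $k=m^K$ and $N=km$.

We construct one design for each $k$-tuple of instances in $\mathcal U_m$. Place the $k$ instances in separate digits in base $4^m$. There are no carries, so this gives a single instance
$$
\sum_{i=1}^Na_is_i=a_0,\qquad s\in\{0,1\}^N,\qquad1\le a_i\le4^N .
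$$
Its unique solution $s^*$ is the concatenation of the $k$ solutions.

**Parameters.** Set
$$
J=2N+1,\qquad\delta=\frac m{N+1},\qquad\Delta=\frac m{\sqrt{N+1}},\qquad D=\Bigl\lceil\frac{16J^2}{\Delta^2}\Bigr\rceil,
$$
$$
p=1+J(D+1),\qquad\zeta=p^{-2},\qquad\kappa=8^{-N}\zeta .
$$
Then $p\asymp k^4m^2$ and $\Delta^{-2}\asymp k/m$. By the choice of $K$ and $D$,
$$
p^cm^2=o(k),\qquad p^c=o(\Delta^{-2}),\qquad1\le\Delta^{-2}\le p^{1/4}.
\tag{B.1}
$$

**The core.** Name the first $J+1$ standard basis vectors of $\mathbb R^p$
$$
x_0,\quad h_1,\dots,h_N,\quad f_0,\dots,f_N,
$$
and call their span the *core*. Define $J$ core vectors by
$$
v_{i,b}=h_i+\kappa\,b\,a_ix_0+\kappa^2\delta(2b-1)f_i\qquad(1\le i\le N,\ b\in\{0,1\}),
$$
$$
v_*=-\sum_ih_i-\kappa a_0x_0+\kappa^2(x_0+\delta f_0).
$$
Together with $x_0$, they form a basis of the core. With $f(s)=f_0+\sum_i(2s_i-1)f_i$, we have
$$
v_*+\sum_iv_{i,s_i}=\kappa\Bigl(\sum_ia_is_i-a_0\Bigr)x_0+\kappa^2\bigl(x_0+\delta f(s)\bigr).
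\tag{B.2}
$$
Let $u=f(s^*)/\sqrt{N+1}$. This is a unit vector, and $\delta f(s^*)=\Delta u$.

**The columns.** To each of the $J$ core vectors $v$, assign $D$ further standard basis vectors $e_{v,1},\dots,e_{v,D}$. We call these *private* coordinates. Put $e_{v,0}=v$. The *chain* of $v$ consists of the $D+1$ columns
$$
e_{v,1}+\kappa e_{v,0},\quad e_{v,2}+\kappa e_{v,1},\quad\dots,\quad e_{v,D}+\kappa e_{v,D-1},\quad e_{v,D}.
$$
The columns of $X$ are $x_0$ and all the chains.

A complete chain has the same span as $v,e_{v,1},\dots,e_{v,D}$, so $X$ is invertible. The matrix $X$ is rational and can be computed from the instances in time polynomial in $m$. Let $\mathcal X_m$ be the family of these matrices.

### B.2 The subset projections

We use an elementary fact. Suppose that a matrix $A$ has full column rank and least singular value $\sigma$, and that $\|A'-A\|_{\rm op}\le\zeta\sigma$. Then the projections onto the two column spaces differ by at most $\zeta$ in operator norm. Indeed, the spaces have equal dimension, and every unit vector of the first is within $\zeta$ of the second.

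For a model $S$, let $\mathcal V(S)$ consist of the core vectors whose chains lie entirely in $S$, together with $x_0$ if $S$ includes it. Let $K_S$ be the projection onto the span of $\mathcal V(S)$.

**Lemma B.1.** *For every $S$, there is a projection $L_S$ onto a set of private coordinates such that $P_S^0=K_S+L_S$ satisfies $\|P_S-P_S^0\|_{\rm op}\le\zeta$. This set contains the private coordinates of every complete chain.*

*Proof.* Complete chains span exactly the stated vectors. In an incomplete chain, let the last missing column be the $l$-th. The later columns span exactly $e_{v,l},\dots,e_{v,D}$. Each earlier column in $S$ is within $\kappa(\sqrt N+1)$ of its own private coordinate $e_{v,i}$, where $i<l$. Apply the elementary fact with $\sigma=1$, using $\kappa\sqrt p(\sqrt N+1)\le\zeta$. ∎

**Lemma B.2.** *For every $S$, the vector $x_0-K_Sx_0$ is within $\zeta$ of one of*
$$
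0,\qquad x_0,\qquad\omega:=\frac{\Delta^2x_0-\Delta u}{1+\Delta^2}.
$$
*The last case occurs when $\mathcal V(S)=\mathcal V^*:=\{v_*,v_{1,s_1^*},\dots,v_{N,s_N^*}\}$.*

*Proof.* If $x_0\in\mathcal V(S)$, the vector is zero.

If $\mathcal V(S)$ contains both $v_{i,0}$ and $v_{i,1}$, their difference divided by $\kappa a_i$ is within $2\kappa$ of $x_0$. If $\mathcal V(S)=\{v_*,v_{1,s_1},\dots,v_{N,s_N}\}$ with $s\ne s^*$, the integer in parentheses in (B.2) is nonzero. Hence a multiple of (B.2) is within $2\kappa$ of $x_0$. In both cases $\|x_0-K_Sx_0\|\le\zeta$.

Replacing $\kappa$ by zero in the core vectors changes any matrix formed from them by at most $\kappa\sqrt J(4^N+2)\le\zeta/(2+\sqrt N)$.

If $\mathcal V(S)=\mathcal V^*$, then (B.2) shows that the span is that of $x_0+\Delta u$ and the $v_{i,s_i^*}$. By the elementary fact, $K_S$ is within $\zeta$ of the projection onto the span of $x_0+\Delta u,h_1,\dots,h_N$. The residual of $x_0$ under that projection is $\omega$.

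In all remaining cases, setting $\kappa=0$ turns $\mathcal V(S)$ into a proper subset of $\{h_1,\dots,h_N,-\sum_ih_i\}$, without repetitions. Such a set is orthogonal to $x_0$ and, if nonempty, has least singular value at least $1/(2+\sqrt N)$. Hence $\|K_Sx_0\|\le\zeta$. ∎

### B.3 Proof of part (i)

Let $\mu\in\mathbb B$, and let $w$ be optimal for $\mu$. Put $P^0(w)=\sum_Sw_SP_S^0$ and
$$
r=1+\|\mu-P^0(w)\mu\|^2+\operatorname{tr}P^0(w)^2 .
$$
By Lemma B.1, $r\le(1+o(1))(1+R^*(\mu))$, uniformly in $\mu$ and in the design.

**The private coordinates.** The matrix $P^0(w)$ is diagonal on these coordinates. Hence the private coordinates $\theta_j$ of $\mu$ satisfy
$$
\sum_j\frac{\theta_j^2}{1+\theta_j^2}\le r-1 .
$$
Estimate each of them by $\psi$. Using the first bound in (A.3) when $\theta_j^2\le t$ and the second otherwise, its risk is at most
$$
(1+o(1))\,t^2\Bigl(\frac1p+\frac{\theta_j^2}{1+\theta_j^2}\Bigr).
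$$
The total risk on the private coordinates is at most $(2+o(1))\,r\log p$.

**The core.** Write the core component of $\mu$ as $\theta_0x_0+\nu$, where $\nu\perp x_0$. We claim that
$$
r\le J\quad\Longrightarrow\quad\operatorname{dist}(\nu,\mathbb Ru)\le4\sqrt r .
\tag{B.3}
$$

Let $\pi_v$ be the total weight of the models containing the whole chain of $v$. By Lemma B.1, $D\sum_v\pi_v^2\le r$. If $r\le J$, the total weight of models with at least one complete chain is therefore at most
$$
\sum_v\pi_v\le\sqrt{Jr/D}\le\Delta/4 .
$$
All other models have $K_S\nu=0$. Thus $\|\sum_Sw_SK_S\nu\|\le\Delta\|\nu\|/4$.

By Lemma B.2, $\sum_Sw_S(x_0-K_Sx_0)$ is within $\zeta$ of $\alpha_1x_0+\alpha_2\omega$ for some $\alpha_1,\alpha_2\ge0$. Put $z=\theta_0\alpha_2\Delta/(1+\Delta^2)$. The core component of the bias has norm at most $\sqrt r$, and $\zeta|\theta_0|\le1$. Hence
$$
M:=\|(\theta_0\alpha_1+z\Delta)x_0+(\nu-zu)\|\le2\sqrt r+\Delta\|\nu\|/4 .
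$$
The numbers $\theta_0\alpha_1$ and $z$ cannot have opposite signs. Therefore $|z|\Delta\le M$ and $\|\nu-zu\|\le M$, which gives $\|\nu\|\le2M/\Delta$. It follows that $M\le2\sqrt r+M/2$. This proves (B.3).

Estimate the components along $x_0$ and $u$ by least squares. On the remaining $J-1$ dimensions of the core, use the positive-part James–Stein estimator. In dimension $d\ge3$, its risk at a mean $\theta$ is at most $2+\min(\|\theta\|^2,d)$ (Donoho and Johnstone, 1995). The risk on the core is thus at most $4+16r$, by (B.3) if $r\le J$ and trivially otherwise.

The combined estimator $\hat\mu$ has ratio at most $(2+o(1))\log p$. It is a valid estimator because $u$ is determined by $X$.

Finally, choose $\hat w$ to minimize $\|P(\hat w)y-\hat\mu\|$. Then
$$
\|P(\hat w)y-\mu\|\le\|P(w)y-\mu\|+2\|\hat\mu-\mu\| ,
$$
so $P(\hat w)y$ has ratio at most $2+8\rho(\hat\mu)$. ∎

### B.4 Proof of part (ii)

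Consider the mean
$$
\mu^*=\frac p2x_0+\frac u\Delta=\frac p2x_0+\frac{f(s^*)}m\in\mathbb B .
$$
Give weight $\alpha=2(1+\Delta^{-2})/p\le4p^{-3/4}$ to the model formed by the chains of $\mathcal V^*$. Give the remaining weight to $\{x_0\}$.

Since $\alpha(p/2)\omega=x_0-u/\Delta$, Lemma B.2 shows that the bias vector is within $\alpha/\Delta+\zeta p=o(1)$ of $x_0$. The variance is at most $(1+\alpha\sqrt p)^2=1+o(1)$. Hence
$$
R^*(\mu^*)\le3 .
\tag{B.4}
$$

The loss of model $S$ is $\|Q_S\mu^*\|^2+\|P_S\epsilon\|^2$. If $S$ contains no complete chain, Lemma B.1 gives $\|Q_S\mu^*\|\ge\Delta^{-1}-1$.

Otherwise $\|P_S\epsilon\|^2$ is at least the minimum of $J$ fixed $\chi^2_D$ variables, one for each chain. By Chebyshev's inequality, this minimum exceeds $D/2\ge\Delta^{-2}$ with probability at least $1-8J/D$, which tends to one.

Every selection rule therefore has risk at least $\Delta^{-2}/2$ at $\mu^*$. The claim follows from (B.1) and (B.4). ∎

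### B.5 Proof of part (iii)

We hide one instance among many and supply the others as advice. This device is familiar from lower bounds for instance compression (Drucker, 2015).

Suppose that the estimator exists. By (B.4), its risk at $\mu^*$ is at most $4p^c$. Decode $s_i^*$ from the sign of the estimated coordinate along $f_i$. A wrong bit costs at least $m^{-2}$ in loss. By (B.1), the expected number of incorrectly solved instances among the $k$ is at most $4p^cm^2=o(k)$.

**Solving half of any set of instances.** Let $\mathcal U'\subseteq\mathcal U_m$ be nonempty. Draw the $k$ instances independently and uniformly from $\mathcal U'$. For some position $i$, the $i$-th instance is solved with probability $1-o(1)$, uniformly in $\mathcal U'$.

Now set to zero the $m$ coordinates of $\mu^*$ that encode the solution of the $i$-th instance. This moves the mean by $m^{-1/2}$, so it changes the law of $y$ by at most $m^{-1/2}$ in total variation. The success probability remains above $1/2$.

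In the modified experiment, the $i$-th instance is independent of the other instances, of $y$, and of the algorithm's coins. We can therefore fix these three so that the algorithm solves at least half of the instances of $\mathcal U'$ when they are placed in position $i$. The algorithm reads only polynomially many bits, so the fixed data form an advice string of polynomial length.

**Solving all instances.** Start with $\mathcal U'=\mathcal U_m$, and repeat the argument on the instances that remain unsolved. Since $\log_2|\mathcal U_m|\le m(m+1)$, at most $m(m+1)+1$ advice strings are needed. A circuit of polynomial size can try each string and check the proposed solution. This circuit solves every instance in $\mathcal U_m$.

**Removing uniqueness.** Take an arbitrary subset-sum instance with $m_0$ positive numbers. Give the numbers independent uniform weights in $\{1,\dots,2m_0\}$. If the instance is solvable, the solution of minimum weight is unique with probability at least $1/2$ (Mulmuley et al., 1987).

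Append the weights as a new lowest digit in base $2m_0^2+1$, and try each possible total weight as the new digit of the target. Pad each resulting instance with numbers larger than its target, so that it has the format of $\mathcal U_m$ for a polynomially bounded $m$. If the original instance is solvable, then with probability at least $1/2$ one of these instances lies in $\mathcal U_m$.

All proposed solutions are checked, so we obtain randomized polynomial-size circuits for subset sum with one-sided error. Repeating them and fixing the coins makes them deterministic. Since subset sum is NP-complete (Karp, 1972), it follows that $\mathrm{NP}\subseteq\mathrm{P/poly}$. ∎
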